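# THE COMPLEXITY OF INCLUSIVE-EXCLUSIVE WASSERSTEIN BALL LEARNING ON THE LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inclusive-exclusive ambiguity set is a Wasserstein ball fitted to contain one family of source distributions and avoid another. For univariate empirical sources and transport order $p=2$, Han (2026) reduced the fit to a convex quadratic program. We study the same sources at every other fixed rational order $p\ge1$. Deciding whether some ball separates the two families is then NP-hard, even with a single exclusive source. If $N$ sources of total size $L$ can be separated with ratio $1+\varepsilon$, a separating ball can nevertheless be found in time $N^{O(\varepsilon^{-q}\log(1/\varepsilon))}L^{O(1)}$, where $q=\max\{2,p\}$. Under the Gap Exponential Time Hypothesis, time $L^{\Omega(\varepsilon^{-q})}$ is necessary for $p\ne2$ and every small fixed $\varepsilon$, so the exponent is optimal up to the logarithm. Both bounds extend to additive approximation of Han's soft-penalty objective, with the hyperparameters part of the input. We also exhibit a Lagrangian duality gap on the line for every rational $p\neq2$.

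*2020 Mathematics Subject Classification.* 90C15, 90C60, 68Q17, 49Q22.

*Key words and phrases.* Wasserstein ambiguity set; inclusive and exclusive evidence; signed Wasserstein barycenter; approximation scheme; running-time lower bound.

## 1. INTRODUCTION

A robust decision against an unobserved law needs an ambiguity set built from other laws. Han (2026) proposes to learn a $p$-Wasserstein ball from *inclusive* sources, which it should contain, and *exclusive* sources, which it should avoid. For general $p\ge1$, that paper bounds the optimum by a Lagrangian dual, evaluated through a signed-barycenter oracle. For $p=2$ and univariate empirical sources, it gives an exact convex quadratic program.

Quantile functions describe transport on the line for every $p$. One might therefore expect univariate learning to stay tractable at other orders, particularly at the widely used order $p=1$. We test this expectation on the following basic task.

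**Problem 1** (Separation with a margin). *Given $\varepsilon\in(0,1/2]$ and empirical laws $\{\mathbb P_i^+\}_{i=1}^{N^+}$, $\{\mathbb P_j^-\}_{j=1}^{N^-}$ on $\mathbb R$, suppose that some $\mathbb Q^*\in\mathcal P_p(\mathbb R)$ and $r>0$ satisfy*

$$\max_i\mathcal W_p(\mathbb P_i^+,\mathbb Q^*)\le r,\qquad \min_j\mathcal W_p(\mathbb P_j^-,\mathbb Q^*)\ge(1+\varepsilon)r. \tag{1.1}$$

*Find a $\mathcal W_p$-ball that contains all inclusive sources and no exclusive source.*

We call sources satisfying (1.1) *$\varepsilon$-separable*. Their supports may be arbitrarily wide compared with $r$, so no net of centers whose size depends only on $\varepsilon$ is available.

To our knowledge, no hardness result or polynomial-time approximation scheme was known for this model at $p\ne2$. Work on its inner problem, the signed barycenter, provides a univariate formula for $p=2$ (Tornabene et al., 2025), existence and duality for general costs (Jacobs and Zhou, 2026), and convex duals for quadratic cost with one positive weight (Gallouët et al., 2026). Ordinary quadratic barycenters are NP-hard in growing dimension and polynomial in fixed dimension (Altschuler and Boix-Adserà, 2021, 2022).

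The closest algorithmic relatives concern Hamming balls. Closest String has approximation schemes (Li et al., 2002; Ma and Sun, 2009), the latter with exponent $O(\varepsilon^{-2})$, and Deng et al. (2003) allow strings that must be avoided. Cygan et al. (2016) rule out the exponent $o(1/\varepsilon)$ for Closest String under the Exponential Time Hypothesis.

These arguments do not transfer directly. A vector can be stored as a sequence of widely spaced atoms, but a Wasserstein center may spread its mass around each atom, which relaxes any discrete choice made there. A hardness proof must prevent this spreading. An algorithm has the opposite difficulty: the values of a quantile function are ordered, so they cannot be rounded independently.

Fix a rational $p\ge1$ and put $q=\max\{2,p\}$. We prove three results.

1. For $p\ne2$, separation is NP-hard with one exclusive source. Under Gap-ETH, the exponent of the running time must be $\Omega(\varepsilon^{-q})$. The hard negative instances admit no separating ball of any center or radius.
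2. For every $p$, Problem 1 has a deterministic algorithm with exponent $O(\varepsilon^{-q}\log(1/\varepsilon))$. The same upper and lower bounds hold for additive approximation of the soft-penalty model with input hyperparameters.
3. For $p\ne2$, Han's dual can have a gap on the line. For $p=1$, an exact signed-barycenter oracle runs in polynomial time, so access to it does not remove the hardness.

Section 2 fixes the setting. Sections 3 and 4 give the lower and upper bounds, and Section 5 discusses what remains open. Appendix A contains the proofs.

## 2. SETTING

**2.1. Univariate Instances.** Each source is the uniform law on a list of rational samples, with repetitions allowed. There are $N=N^++N^-\ge2$ sources, also written $\mathbb P_1,\dots,\mathbb P_N$ with $\mathbb P_1$ inclusive. The input has $L$ bits. Returned centers are finitely supported, with rational atoms and weights.

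Put $\varphi(y)=|y|^p$. If $x_k$ and $z$ are the quantile functions of $\mathbb P_k$ and $\mathbb Q$, then

$$d_k(\mathbb Q)=d_k(z):=\mathcal W_p^p(\mathbb P_k,\mathbb Q)=\int\varphi(z-x_k).$$

Integrals without limits are over $(0,1)$. Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $p$. Irrational quantities are computed to polynomially many bits, which suffices because all numerical comparisons below have slack.

**2.2. The Soft-Penalty Model.** Han (2026) minimizes

$$F(\mathbb Q,\rho,t)=\nu\rho-\mu t+\frac1N\sum_i\big(d_i^+(\mathbb Q)-\rho\big)_++\frac bN\sum_j\big(\rho+t-d_j^-(\mathbb Q)\big)_+$$

over $\mathbb Q\in\mathcal P_p(\mathbb R)$ and $\rho,t\ge0$. We call the hyperparameters *admissible* if they lie in that paper's small-regularization regime:

$$\nu,b>0,\qquad 0\le\mu\le bN^-/N,\qquad \nu+\mu<N^+/N.$$

In this regime the constraint $\rho\ge0$ is redundant for each fixed center (Han, 2026, proof of Theorem 2). Linear programming duality then gives $\min_{\rho,t\ge0}F(\mathbb Q,\rho,t)=J(d(\mathbb Q))$, where

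$$J(d)=\max_{\alpha\in\mathcal A}\Big\{\sum_i\alpha_i^+d_i^+-\sum_j\alpha_j^-d_j^-\Big\}. \tag{2.1}$$

Here $\mathcal A$ is defined by $0\le\alpha_i^+\le1/N$, $0\le\alpha_j^-\le b/N$, $\sum\alpha_i^+-\sum\alpha_j^-=\nu$ and $\sum\alpha_j^-\ge\mu$. The entries of any $\alpha\in\mathcal A$ sum to at most $\Lambda:=\nu+2bN^-/N$.

The primal value is $v_P=\inf_{\mathbb Q}J(d(\mathbb Q))$. Exchanging the infimum and the maximum gives the dual value $v_D$. A *signed-barycenter oracle* returns a minimizing $\mathbb Q$ for a given $\alpha$.

**Problem 2** (Additive approximation). *Given sources, admissible hyperparameters, $D>0$ and $\varepsilon\in(0,1/2]$, find a feasible $(\mathbb Q,\rho,t)$ such that*

$$F(\mathbb Q,\rho,t)\le J(d(\mathbb Q^*))+\varepsilon\Lambda D^p$$

*for every center $\mathbb Q^*$ within $\mathcal W_p$-distance $D$ of all sources.*

To compare with $v_P$ itself, let $D_0=\max_k\mathcal W_p(\mathbb P_k,\mathbb P_1)$. A center at distance $r$ from $\mathbb P_1$ has $J\ge\nu r^p-p\Lambda D_0(r+D_0)^{p-1}$, while $J(d(\mathbb P_1))\le\Lambda D_0^p$. Thus $D=C\Lambda D_0/\nu$ covers every relevant center.

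For $p=2$, the model is solved exactly by a convex quadratic program (Han, 2026, Theorem 5). Separation is then a linear program, since each $d_i^+-d_j^-$ is affine in the averages of $z$ over the intervals on which all sources are constant.

**2.3. Complexity Hypotheses.** Let *gap-3SAT* be the task of distinguishing satisfiable 3CNF formulas from those in which every assignment violates a fixed positive fraction of the clauses. For some such fraction, 3SAT with $n$ clauses reduces in polynomial time to gap-3SAT with $n(\log n)^{O(1)}$ clauses (Dinur, 2007).

The Exponential Time Hypothesis (ETH) excludes time $2^{o(n)}$ for 3SAT with $n$ clauses (Impagliazzo et al., 2001). Gap-ETH states that, for some fraction and some $a>0$, gap-3SAT with $n$ clauses cannot be solved in time $O(2^{an})$ (Dinur, 2016; Manurangsi and Raghavendra, 2017).

## 3. LOWER BOUNDS FOR NON-QUADRATIC TRANSPORT

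**3.1. Hardness of Separation.** Without exclusive sources, separation is trivial. One exclusive source already gives the following bounds.

**Theorem 1** (Lower Bounds). *Fix a rational $p\ge1$ with $p\ne2$. Among univariate instances with $N^-=1$, consider distinguishing the $\varepsilon$-separable ones from those that no ball separates.*

*(i) The task is NP-hard, even when the samples are integers and both their magnitudes and $1/\varepsilon$ are polynomially bounded in the number of samples.*

*(ii) Under Gap-ETH, there is $a_p>0$ such that, for every sufficiently small fixed $\varepsilon$, the task cannot be solved in time $O(L^{a_p\varepsilon^{-q}})$.*

*(iii) Under ETH, with $\varepsilon$ part of the input, it cannot be solved in time $L^{O(\varepsilon^{-q'})}$ for any $0<q'<q$.*

*The same lower bounds hold for Problem 1. See Appendix A.4 for the proof.*

**3.2. Sites and Templates.** The reduction divides the quantile axis into equal intervals, called *sites*, each rescaled to $(0,1)$. On a site, a source follows a *template*: a nondecreasing function that is constant on each quarter, written as a 4-tuple. A real number denotes a constant template.

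On all sites but one, the exclusive source follows $e=(-1,0,0,1)$. For a template $\tau$ and a nondecreasing $z\in L^p(0,1)$, set

$$\Delta(\tau;z)=\int\big[\varphi(z-\tau)-\varphi(z-e)\big].$$

The functions $u(y)=\varphi(y+1)-\varphi(y)$ and $w(y)=\varphi(y)-\varphi(y-1)$ are nondecreasing. Their sum $g=u+w$ is odd, and their difference $h=u-w$ is even. For $p=2$, $h$ is constant. For $p\ne2$, it identifies $|y|$ near $1/2$, and this will encode Boolean variables.

With $y=z(1/2)$, define the *spread* of $z$ as

$$\Phi(z)=\int|g(z)-g(y)|=\int|u(z)-u(y)|+\int|w(z)-w(y)|.$$

The law of $e$ is a mixture of the constants $-1,0,1$. Comparing it with those constants penalizes spread.

**Lemma 2** (Spread Penalty). *Let $\psi_a(y)=\varphi(y-a)-\varphi(y)-h(y)/4$. For every nondecreasing $z\in L^p(0,1)$ and every $a\in\mathbb R$,*

$$\Delta(-1;z)+2\Delta(0;z)+\Delta(1;z)\ge\Phi(z),\qquad \Delta(a;z)\ge\int\psi_a(z).$$

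*See Appendix A.1 for the proof.*

The remaining site gives each inclusive source its own additive threshold. It plays the role of the balancing block of Cygan et al. (2016), but it must withstand arbitrary unbounded centers.

**Lemma 3** (Thresholds). *There is $\lambda>0$, depending only on $p$, with the following property. Let $B>0$, $|a/B-1|\le\lambda$ and $e_B=(-B,-B,B,B)$. Then every nondecreasing $z\in L^p(0,1)$ satisfies*

$$\max_{\pm}\int\big[\varphi(z\pm a)-\varphi(z-e_B)\big]\ge a^p-B^p.$$

*At $z=0$, both signs give equality. See Appendix A.2 for the proof.*

**3.3. The Reduction.** A *$\chi$-system* is a system $A\xi=\mathbf 1$ in unknowns $\xi\in\{\pm1\}^n$, with coefficients in $\{0,\pm1\}$ and between one and five variables per equation. Its equations are partitioned into $\chi$ classes, and equations in the same class share no variable. A vector $\xi$ is *balanced* if $\sum_s\xi_s=0$.

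**Proposition 4** (Reduction). *Fix a rational $p\geq 1$ with $p\ne2$, an integer $\chi$, and $\delta>0$. There are $c_0,C_0>0$ such that, from a $\chi$-system and an integer $1\le m\le n$, one can build an instance with $N^-=1$ in time $2^{O(n/m)}n^{O(1)}$. Each source has $4(n+1)$ samples, which become integers of magnitude $n^{O(1)}$ after a common scaling. Each balanced $\xi$ determines a center $\mathbb Q_\xi$ with $\max_kd_k(\mathbb Q_\xi)\le C_0$, and the following hold.*

*(a) If $\xi$ is a possibly random balanced vector with $A\,\mathbb E\xi=\mathbf 1$, then*
$$\mathbb E\big[d^-(\mathbb Q_\xi)-d_i^+(\mathbb Q_\xi)\big]\ge c_0m^{-1/q}\quad\text{for all }i.$$

*(b) If every $\xi\in\{\pm1\}^n$ violates at least $\delta n$ equations, then*
$$\max_id_i^+(\mathbb Q)-d^-(\mathbb Q)\ge c_0m^{-1/q}\quad\text{for all }\mathbb Q\in\mathcal P_p(\mathbb R).$$

*See Appendix A.3 for the proof.*

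Two mechanisms produce the exponent $q$. For $p<2$, each source checks many equations with pseudorandom signs, following the discrepancy amplification idea of Charikar et al. (2011). For $p>2$, each source checks a $1/m$ fraction of the equations using displacements of order $m^{1/p}$.

**Corollary 5** (Consequences for the Soft-Penalty Model). *Fix a rational $p\ge1$ with $p\ne2$. Consider univariate instances with $N^-=1$, $b=1$, and admissible $\nu,\mu$ given in the input.*

*(i) Deciding whether $v_P<0$ is NP-hard. The bounds of Theorem 1(ii) and (iii) hold for Problem 2 under the same hypotheses.*

*(ii) Some instance with 20 samples per source has $v_D<0\le v_P$.*

*(iii) For $p=1$, an exact signed-barycenter oracle can be implemented in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm calling this oracle decides whether $v_P<0$.*

*See Appendix A.5 for the proof.*

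## 4. A NEARLY MATCHING LEARNING STRATEGY

**4.1. The Guarantee.** The exponent in Theorem 1 is attained up to a logarithmic factor.

**Theorem 6** (Approximation Scheme). *Fix a rational $p\ge1$. For univariate empirical sources, Problems 1 and 2 can be solved deterministically in time*
$$N^{O(\varepsilon^{-q}\log(1/\varepsilon))}L^{O(1)}.$$
*See Appendix A.8 for the proof.*

As in Li et al. (2002), we guess a few sources and then round a linear program. Here the guessed sources define a coarse grid in the quantile plane. We prescribe the center on a few columns of this grid, which cuts it into pieces that can be rounded independently. Each cut costs only $O(\log(1/\varepsilon))$ bits on average to guess.

Write $x=x_1$. In the rest of this section, $1/\varepsilon$ is an integer and $\|x_k-x\|_p\le20$ for all $k$. Let $\Psi$ be either $J/\Lambda$ or $\frac12(\max_id_i^+-\min_jd_j^-)$. Both functions are convex, representable by linear programs, and 1-Lipschitz in the maximum norm. Both satisfy $\Psi(d-s\mathbf 1)\le\Psi(d)$ for $s\ge0$.

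**4.2. Grids and Skeletons.** Put $K=\lceil\varepsilon^{-q}\ln(2N)\rceil$ and $W_0=20L^2/\varepsilon$. Let $Y$ be the set of reals within $W_0$ of a value of $x$, and let $|Y|$ be its length. Choose $\zeta$, the reciprocal of an integer of size polynomial in $L$, $K$ and $1/\varepsilon$, so that

$$\zeta W_0^{p-1}(2+|Y|)\le\varepsilon/K. \tag{4.1}$$

Partition $(0,1)$ into polynomially many *cells* of length at most $\zeta$ on which all sources are constant. The *levels* are $\pm\infty$ and the numbers $a+j\zeta$, where $a$ is a value of $x$, $j\in\mathbb Z$ and $|j\zeta|\le W_0$. A *grid path* is a nondecreasing function that takes one finite level on each cell.

For a set $\mathcal T$ of $O(\varepsilon^{-p})$ sources, let $W=\varepsilon^{-1}\max_{k\in\mathcal T}|x_k-x|$, with $W=0$ if $\mathcal T$ is empty. Define a measure on $(0,1)\times\mathbb R$ by

$$\mathfrak m(dv,dy)=W(v)^{p-1}\,\mathbf 1\{|y-x(v)|<W(v)\}\,dv\,dy.$$

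Its total mass is $2\int W^p=O(\varepsilon^{-2p})$.

Each $x_k-x$ is constant on intervals of length at least $L^{-2}$, so $W\le W_0$. By (4.1), the vertical strip over a cell has mass at most $\varepsilon/K$, as does the horizontal strip between consecutive levels. Merge consecutive strips greedily into *columns* and *rows* of mass $O(\varepsilon/K)$. There are at most $U=O(K\varepsilon^{-2p-1})$ of each. The row boundaries, including $\pm\infty$, are the *coarse levels*.

**Definition 1** (Skeleton). *A skeleton for $\mathcal T$ selects at most $K$ columns. It assigns to each selected column $I$ two coarse levels $\underline y_I\le\overline y_I$, both nondecreasing from left to right, with $\underline y_I<\infty$ and $\overline y_I>-\infty$. On $I$ it prescribes the median $\operatorname{med}(\underline y_I,x,\overline y_I)$. Its pieces are the maximal runs of unselected columns.*

**Lemma 7** (Skeleton Approximation). *There is a constant $C_1$ with the following property. For every quantile function $z$ with $\|z-x\|_p\le1$, there are a set $\mathcal T$ of size at most $C_1\varepsilon^{-p}$, a skeleton for it, and a grid path $z''$ taking the prescribed values, such that:*

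*(i) $\|z''-x\|_p\le1$, and $\int_P|z''-x|^p\le1/K$ on each piece $P$;*

*(ii) $\|d(z'')-d(z)+s\mathbf 1\|_\infty=O(\varepsilon)$ for some $s\ge0$.*

*See Appendix A.6 for the proof.*

**4.3. The Algorithm.** Let $M$ be the number of cells. For each cell $I$ and finite level $y$, round $\int_I|y-x|^p$ down to a nonnegative multiple of $1/(KM)$, with error at most $2/(KM)$.

For a piece $P$, let $\mathcal C_P$ consist of the grid paths on $P$ that lie between the adjacent prescribed values and have total rounded cost at most $1/K$. These are the source-to-sink paths of an acyclic graph of polynomial size, whose states record the cell, the level and the rounded cost so far. Any choice of one member from each $\mathcal C_P$ completes the prescribed values to a grid path.

---

**Algorithm 1** Univariate ball learning by skeleton enumeration

**Input:** Sources normalized as in Section 4.1; the function $\Psi$; accuracy $\varepsilon$.

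**Output:** The quantile function of a center.

1. For each $\mathcal T$ with $|\mathcal T|\le C_1\varepsilon^{-p}$, and each skeleton for which every $\mathcal C_P$ is nonempty, perform steps 2–4.
2. Minimize $\Psi(\bar d)$ over unit flows in the graphs of the pieces, where $\bar d$ is the expected cost vector of the completed path.
3. Decompose the flows into paths. Choose one path per piece by the derandomized rounding of Appendix A.7, obtaining $\tilde z$.
4. Keep $\tilde z$ if $\|\tilde z-x\|_p\le8$.
5. Return a kept path with the smallest $\Psi(d(\tilde z))$.

---

**Proposition 8** (Correctness). *Algorithm 1 runs within the time bound of Theorem 6. Its output satisfies $\|\tilde z-x\|_p\le8$, and $\Psi(d(\tilde z))\le\Psi(d(z))+O(\varepsilon)$ for every quantile function $z$ with $\|z-x\|_p\le1$. See Appendix A.7 for the proof.*

## 5. CONCLUDING REMARKS

Unless $\mathrm P=\mathrm{NP}$, the order $p=2$ is the only rational order at which univariate inclusive-exclusive ball learning is exactly solvable in polynomial time. A fixed separation ratio restores polynomial time at every other order. Under Gap-ETH, the best degree of that polynomial is $\varepsilon^{-\max\{2,p\}}$ up to a factor $O(\log(1/\varepsilon))$.

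We have not removed this logarithm. The lower bounds for the soft-penalty model use $\nu,\mu=O(1/N)$, so a faster scheme may exist when the hyperparameters are fixed independently of $N$. The algorithm relies on the order of the line, and we make no claim for multivariate sources.

## REFERENCES

- N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7, 1986.
- J. M. Altschuler and E. Boix-Adserà. Wasserstein barycenters can be computed in polynomial time in fixed dimension. *Journal of Machine Learning Research*, 22, 2021.
- J. M. Altschuler and E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM Journal on Mathematics of Data Science*, 4, 2022.
- B. Berger. The fourth moment method. *SIAM Journal on Computing*, 26, 1997.
- M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. In *SODA*, 2011.
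- M. Cygan, D. Lokshtanov, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. Lower bounds for approximation schemes for Closest String. In *SWAT*, 2016. arXiv:1509.05809.
- X. Deng, G. Li, Z. Li, B. Ma, and L. Wang. Genetic design of drugs without side-effects. *SIAM Journal on Computing*, 32, 2003.
- I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54, 2007.
- I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
- T. O. Gallouët, A. Natale, and G. Todeschi. Toland duality and particle approximations for signed Wasserstein barycenters. arXiv:2609.17073, 2026.
- B. Han. Out-of-distribution Wasserstein ambiguity set construction with inclusive and exclusive evidence. Preprint, October 2026.
- R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.
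- M. Jacobs and B. Zhou. The signed Wasserstein barycenter problem. arXiv:2602.05976, 2026.
- M. Li, B. Ma, and L. Wang. On the closest string and substring problems. *Journal of the ACM*, 49, 2002.
- B. Ma and X. Sun. More efficient algorithms for closest string and substring problems. *SIAM Journal on Computing*, 39, 2009.
- P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.
- C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43, 1991.
- P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences*, 37, 1988.
- F. Tornabene, M. Veneroni, and G. Savaré. Generalized Wasserstein barycenters. *Applied Mathematics & Optimization*, 92, 2025.

## APPENDIX A. PROOFS

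### A.1. Proof of Lemma 2

Since $\int\varphi(z-e)=\int\varphi(z)+\int_0^{1/4}u(z)-\int_{3/4}^1w(z)$, we have $\Delta(a;z)=\int\psi_a(z)+R$, where

$$R=\Big[\tfrac14\int u(z)-\int_0^{1/4}u(z)\Big]+\Big[\int_{3/4}^1w(z)-\tfrac14\int w(z)\Big].$$

With $f=u\circ z$, the first bracket equals

$$\tfrac34\int_0^{1/4}|f-f(\tfrac14)|+\tfrac14\int_{1/4}^1|f-f(\tfrac14)|.$$

This is at least $\frac14\int|f-f(\frac12)|$, because a median minimizes mean absolute deviation. The second bracket is handled symmetrically. Thus $4R\ge\Phi(z)\ge0$. Both claims follow, since $\psi_{-1}+2\psi_0+\psi_1=0$. $\square$

### A.2. Proof of Lemma 3

By scaling, take $B=1$. For $a=1$, the two integrals are $X=\int_{1/2}^1g(z)$ and $X'=-\int_0^{1/2}g(z)$. If $z(1/2)\ge0$, monotonicity gives

$$\int|g(z)|=X+X'+2\int_0^{1/2}(g(z))_+\le3X+X'.$$

The other case is symmetric, so $\max\{X,X'\}\ge\frac14\int|g(z)|$.

For $|a-1|\le1/4$, put $r_\pm(y)=\varphi(y\pm a)-\varphi(y\pm1)-a^p+1$. We claim that $|r_\pm|\le C|a-1|\,|g|$.

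- On $|y|\le1/2$, we have $r_\pm(0)=0$, $|r_\pm'|\le C|a-1|$ and $|g(y)|\ge c|y|$.
- On $|y|\ge1/2$, we have $|r_\pm(y)|\le C|a-1|(1+|y|)^{p-1}$ and $|g(y)|\ge c(1+|y|)^{p-1}$.

This proves the claim. The maximum in the lemma is therefore at least $a^p-1+(\frac14-C|a-1|)\int|g(z)|$. Choose $\lambda\le1/4$ with $C\lambda\le1/4$. $\square$

### A.3. Proof of Proposition 4

Constants in this proof may also depend on $\chi$. Put $\theta=1/2$, $\ell=\lceil n/m\rceil$ and $\gamma=\eta nm^{-1/q}$. The constant $\eta\in(0,1]$ is chosen in Step 4, and the implicit constants in Steps 1–3 do not depend on it.

A *test* $T$ consists of templates $\tau_1,\dots,\tau_n$ and a threshold $\beta_T$. Unspecified templates equal $e$. The *value* of $T$ at nondecreasing $z_1,\dots,z_n\in L^p(0,1)$ is

$$V_T(z)=\sum_s\Delta(\tau_s;z_s)-\beta_T.$$

We construct $O(m^23^\ell)$ tests, each with $\sum_s\int|\tau_s|^p=O(n)$ and $|\beta_T|=O(n)$, that have two properties.

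- **Completeness.** For $\xi$ as in (a), the constants $z_s=\theta\xi_s$ give $\mathbb EV_T\le0$ for all $T$.
- **Soundness.** If $V_T(z)\le\gamma$ for all $T$, then the signs $\xi_s$ of the medians $y_s=z_s(1/2)$ violate $O(\eta n)$ equations. The sign of $0$ is taken to be $1$.

We use the following facts about $h$. For $p=1$, $h(y)=2(1-|y|)_+$. On $[0,\infty)$, it is strictly decreasing for $1<p<2$ and strictly increasing for $p>2$. To see this, consider $h'(y)=\varphi'(y+1)+\varphi'(y-1)-2\varphi'(y)$. For $y\ge1$, its sign follows from the strict concavity or convexity of $t^{p-1}$. For $0<y<1$, it follows from strict subadditivity or superadditivity applied to $1+y=(1-y)+y+y$.

Consequently, for each fixed $\kappa>0$, $|h(y)-h(\theta)|$ is bounded away from zero on $\big||y|-\theta\big|\ge\kappa$. Hence

$$\sum_s|h(y_s)-h(\theta)|=O(\eta n)\ \Longrightarrow\ \#\{s:|y_s-\theta\xi_s|>\kappa\}=O_\kappa(\eta n). \tag{A.1}$$

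**Step 1: Three basic tests.** For each $a\in\{-1,0,1\}$, put $a$ at every site and use the threshold $n(\psi_a(\theta)+\psi_a(-\theta))/2$. These tests have value zero at every balanced $\theta\xi$.

Suppose their values at $z$ are at most $\gamma$, and write $\Phi_s=\Phi(z_s)$. Add the three values with weights $1,2,1$. The thresholds cancel, and Lemma 2 gives

$$\sum_s\Phi_s\le4\gamma. \tag{A.2}$$

We have $\psi_0=-h/4$ and $\int|h(z_s)-h(y_s)|\le\Phi_s$. The test with $a=0$ therefore gives

$$\sum_s\big(h(\theta)-h(y_s)\big)\le8\gamma. \tag{A.3}$$

**Step 2: Further tests for $p<2$.** We first construct $\Sigma\subseteq\{\pm1\}^n$, of size $O(m^22^\ell)$, such that

$$\max_{\sigma\in\Sigma}\langle\sigma,r\rangle\ge\|r\|_1/\sqrt{3m}\qquad\text{for all }r\in\mathbb R^n. \tag{A.4}$$

There is an explicit sample space of size $O(m^2)$ carrying $m$ four-wise independent uniform signs (Alon et al., 1986). Split the $n$ coordinates into $\ell$ blocks of size at most $m$. A member of $\Sigma$ repeats one sample vector on all blocks, multiplied on each block by an arbitrary sign.

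The inner product $Z$ of a random sample vector with a block $r'$ of $r$ satisfies $\mathbb EZ^2=\|r'\|_2^2$ and $\mathbb EZ^4\le3\|r'\|_2^4$. Hölder's inequality gives the fourth-moment bound (Berger, 1997)

$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\|r'\|_1/\sqrt{3m}.$$

Summing over blocks and then choosing the block signs proves (A.4).

Now consider the templates

$$G^+=(-1,-1,0,0),\quad G^-=(0,0,1,1),\quad H^+=(-1,-1,1,1),\quad H^-=(0,0,0,0).$$

At a constant $y$, they give $\Delta(G^\pm;y)=\pm g(y)/4$ and $\Delta(H^\pm;y)=\pm h(y)/4$. Each satisfies $|\Delta(\tau;z_s)-\Delta(\tau;y_s)|\le\Phi_s$. For every $\sigma\in\Sigma$, add the following tests.

- Put $H^{\sigma_s}$ at site $s$, with threshold $\frac14h(\theta)\sum_s\sigma_s$.
- For each class, index its at most $n$ equations $E$ by distinct coordinates of $\sigma$. Put $G^{\sigma_EA_{Es}}$ at each site $s$ occurring in an equation $E$ of the class. Use the threshold $\frac14g(\theta)\sum_E\sigma_E$.

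At $\theta\xi$, these tests have values $0$ and $\frac14g(\theta)\sum_E\sigma_E(A_E\xi-1)$, respectively. This proves completeness.

If all values at $z$ are at most $\gamma$, then (A.2) and (A.4) give

$$\sum_s|h(y_s)-h(\theta)|+\sum_E\Big|\sum_sA_{Es}g(y_s)-g(\theta)\Big|\le20(1+\chi)\sqrt{3m}\,\gamma=O(\eta n).$$

By (A.1) and continuity of $g$, all but $O(\eta n)$ sites satisfy $|g(y_s)-\xi_sg(\theta)|\le g(\theta)/10$. The exceptional sites occur in $O(\eta n)$ equations. Any other violated equation has $|A_E\xi-1|\ge1$, so it contributes at least $g(\theta)/2$ to the second sum. This proves soundness.

**Step 3: Further tests for $p>2$.** For $a\ge2$, put $f_a=\psi_{-a}$, so that $\psi_{-\sigma a}(y)=f_a(\sigma y)$ for $\sigma=\pm1$. The estimate $\varphi'(y')-\varphi'(y)\asymp(y'-y)(|y|+|y'|)^{p-2}$ for $y<y'$ gives $g'(y)\asymp(1+|y|)^{p-2}$ and $f_a'(y)\asymp a(a+|y|)^{p-2}$. Integrating, for $y<y'$,

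$$\begin{aligned}g(y')-g(y)&\asymp(y'-y)(1+|y|+|y'|)^{p-2},\\ f_a(y')-f_a(y)&\asymp a(y'-y)(a+|y|+|y'|)^{p-2}.\end{aligned} \tag{A.5}$$

The ratio $(a+t)/(1+t)$ decreases in $t\ge0$. Lemma 2 and (A.5) thus imply

$$\Delta(-\sigma a;z_s)\ge f_a(\sigma y_s)-Ca\Big(\frac{a+|y_s|}{1+|y_s|}\Big)^{p-2}\Phi_s. \tag{A.6}$$

Let $H=2\lceil m^{1/p}\rceil$, so that $\gamma\le\eta\ell H^{p-1}$ and $\ell H^p=O(n)$. Write $f_H(\pm\theta)=f^0\pm f^1$, where $f^1\asymp H^{p-1}$. Split the sites into at most $m$ blocks of size at most $\ell$, and do the same with the equations of each class. Add the following tests.

- *Box tests.* Take a nonempty subset $S$ of a block of sites and signs $\sigma\in\{\pm1\}^S$. With $a=H\lceil(\ell/|S|)^{1/p}\rceil$, put $-\sigma_sa$ at each $s\in S$. Use the threshold $|S|f_a(\theta)$.
- *Equation tests.* Take a subset $S$ of a block of equations and signs $\sigma\in\{\pm1\}^S$. Put $-\sigma_EA_{Es}H$ at each site $s$ occurring in some $E\in S$. Use the threshold $\sum_{E\in S}(|E|f^0+\sigma_Ef^1)$, where $|E|$ counts the variables of $E$.

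There are $O(m3^\ell)$ such tests, and they obey the required size bounds. At $\theta\xi$, a box test has nonpositive value because $f_a$ is increasing. An equation test has value $f^1\sum_{E\in S}\sigma_E(A_E\xi-1)$. This proves completeness.

For soundness, let $r_s=(|y_s|-\theta)_+$. We first show that

$$\sum_sr_s(1+|y_s|)^{p-2}=O(\eta n). \tag{A.7}$$

If $r_s>0$, then (A.5) and (A.6) give constants $c_2,C_2>0$ such that, for all $a\ge2$,

$$\Delta(-\xi_sa;z_s)-f_a(\theta)\ge a(a+|y_s|)^{p-2}\big[c_2r_s-C_2\Phi_s(1+|y_s|)^{2-p}\big].$$

Call $s$ *loose* if $2C_2\Phi_s\ge c_2r_s(1+|y_s|)^{p-2}$. By (A.2), loose sites contribute $O(\gamma)$ to (A.7). At every other site, the right-hand side above is at least $c_2a^{p-1}r_s/2$.

Within a block, order the sites that are not loose so that $r_{(1)}\ge r_{(2)}\ge\cdots$. The box test on the first $j$ of them, with signs $\xi_s$, gives

$$jH^{p-1}(\ell/j)^{1-1/p}r_{(j)}\le C\gamma\le C\eta\ell H^{p-1}.$$

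Hence $r_{(j)}\le C\eta(\ell/j)^{1/p}$. These sites contribute at most $C\eta\sum_{j\le\ell}(\ell/j)^{1-1/p}=O(\eta\ell)$ per block. Since $m\ell\le2n$, this proves (A.7).

The function $h$ increases with $|y|$, and $|h'|\le g'$. So (A.7) gives $\sum_s(h(y_s)-h(\theta))_+=O(\eta n)$. Together with (A.3), this is the hypothesis of (A.1).

Call $s$ *good* if $|y_s-\theta\xi_s|\le\kappa$ and $\Phi_s\le\kappa$. For a sufficiently small constant $\kappa$, (A.5) and (A.6) show that a good site satisfies

$$\Delta(-\sigma H;z_s)\ge f^0+\sigma\xi_sf^1-f^1/10\qquad(\sigma=\pm1).$$

By (A.1) and (A.2), only $O(\eta n)$ equations contain a site that is not good.

In a block of equations, let $S$ consist of the violated equations whose sites are all good. Let $\sigma_E$ be the sign of $A_E\xi-1$. The corresponding test has value at least $|S|f^1/2$, so $|S|\le2\gamma/f^1=O(\eta\ell)$. Summing over the at most $\chi m$ blocks proves soundness.

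**Step 4: From tests to sources.** Fix $\eta$ so small that the soundness bound is less than $\delta n$. Choose an integer $B$ with $B^p$ of order $n$ and a sufficiently large implied constant. For each test, choose a rational $a_T$ such that

$$-\beta_T-\gamma/2\le a_T^p-B^p\le-\beta_T-\gamma/4,\qquad |a_T/B-1|\le\lambda.$$

This is possible because $|\beta_T|+\gamma=O(n)$. The $a_T$ can have a common denominator $O(n)$, since $\gamma\ge\eta$ and the derivative of $a^p$ in this range is $O(n)$.

Add a site $0$. The exclusive source follows $e_B$ there and $e$ on sites $1,\dots,n$. Each test yields two inclusive sources, which follow its templates on sites $1,\dots,n$ and the constant $a_T$ or $-a_T$ on site $0$.

Translate site $s$ by $sR_0$, where the integer $R_0=O(n)$ exceeds twice the magnitude of every template entry. Each source is uniform on its resulting $4(n+1)$ samples. Its quantile function is the concatenation of its translated templates.

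For any center $\mathbb Q$ with quantile function $z$, put $z_s(v)=z\big(\frac{s+v}{n+1}\big)-sR_0$. Lemma 3 gives

$$(n+1)\max_\pm\big[d^+_{T,\pm}(\mathbb Q)-d^-(\mathbb Q)\big]\ge V_T(z_1,\dots,z_n)-\gamma/2.$$

Under the hypothesis of (b), soundness forces $V_T>\gamma$ for some $T$. This proves (b).

Finally, let $\mathbb Q_\xi$ be uniform on $0$ and the points $sR_0+\theta\xi_s$, $1\le s\le n$. All its costs are $O(1)$. For both signs,

$$(n+1)\big[d^+_{T,\pm}(\mathbb Q_\xi)-d^-(\mathbb Q_\xi)\big]\le V_T(\theta\xi)-\gamma/4.$$

Completeness now gives (a). $\square$

### A.4. Proof of Theorem 1

Start from a gap-3SAT formula. The expander construction of Papadimitriou and Yannakakis (1991) bounds the number of occurrences of each variable by a constant. It has linear size and preserves satisfiability and a constant gap.

Encode truth by $+1$ and falsity by $-1$. Replace a clause on $j\le3$ distinct variables by the equation stating that its literals and $j-1$ fresh signs sum to $1$. The fresh signs can satisfy this equation exactly when the clause is true. Add a disjoint copy of the system with all coefficients negated, so that a solvable system has a balanced solution.

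Greedy coloring makes this a $\chi$-system with constant $\chi$, and its number $n$ of variables is linear in the number of clauses. In the negative case, every assignment violates at least $\delta n$ equations, for a constant $\delta>0$. By Proposition 4, positive cases become $cm^{-1/q}$-separable, and negative cases admit no separating ball.

For (i), take $m=n$.

For (iii), take $m=n$ again. Then $L=n^{O(1)}$ and $\varepsilon^{-q}=O(n)$, so the supposed algorithm runs in time $\exp(O(n^{q'/q}\log n))$. Combined with Dinur's reduction, this contradicts ETH.

For (ii), take $m=\lfloor(c/\varepsilon)^q\rfloor$, a constant. Both the construction time and $L$ are at most $2^{O(\varepsilon^qn)}n^{O(1)}$. The supposed algorithm would solve gap-3SAT in time $2^{O((a_p+\varepsilon^q)n)}n^{O_\varepsilon(1)}$. This contradicts Gap-ETH when $a_p$ and $\varepsilon$ are small.

An algorithm for Problem 1 also distinguishes the two cases. Run it for its allotted time, and evaluate $\max_id_i^+-d^-$ approximately at the returned center, if there is one. This quantity is negative in a positive case and at least $c_0m^{-1/q}$ in a negative case. $\square$

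### A.5. Proof of Corollary 5

For the instances of Proposition 4, take $b=1$ and $\mu=1/(2N)$. Take a rational $\nu$ between one half of $\mu\min\{1,c_0m^{-1/q}/(2C_0)\}$ and that number. These hyperparameters are admissible, and $\Lambda\le3/N$.

In case (b), put weight $\nu+\mu\le1/N$ on the farthest inclusive source and weight $\mu$ on the exclusive source in (2.1). This shows $J(d(\mathbb Q))\ge0$ for every $\mathbb Q$.

In case (a), every $\alpha\in\mathcal A$ has $\sum_i\alpha_i^+=\nu+\alpha^-$ and $\alpha^-\ge\mu$. Hence

$$J\big(\mathbb E\,d(\mathbb Q_\xi)\big)\le\nu C_0-\mu c_0m^{-1/q}\le-c_0m^{-1/q}\Lambda/12. \tag{A.8}$$

For (i), apply this to the systems of Appendix A.4 with deterministic $\xi$. The sign of $v_P$ distinguishes the two cases. So does a solution of Problem 2 with a constant $D\ge C_0^{1/p}$ and $\varepsilon$ a small multiple of $m^{-1/q}$. The running-time deductions are the same as before.

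For (ii), take $n=4$, $m=1$ and the system $\xi_1+\xi_2=1$, $-\xi_3-\xi_4=1$. Every sign vector violates both equations, so $v_P\ge0$. Let $\xi$ equal $(1,1,-1,-1)$ with probability $3/4$ and its negative otherwise. Then $A\,\mathbb E\xi=\mathbf 1$, and (A.8) gives $v_D\le J(\mathbb E\,d(\mathbb Q_\xi))<0$.

For (iii), the oracle must minimize $\int\sum_ka_k|z-x_k|$ for given rational weights with $\sum_ka_k=\nu>0$. Three operations preserve monotonicity and do not raise this objective.

1. Clip $z$ to the range of the samples.
2. Round $z$ to a neighboring sample value by comparing its relative position between the two neighbors with a single threshold in $(0,1)$. The integrand is affine between consecutive sample values, so a uniformly random threshold preserves the objective in expectation. Some threshold therefore does not raise it.
3. On each interval where all sources are constant, replace $z$ by the best value it takes there.

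The minimum is thus attained by a monotone assignment of sample values to these intervals. A shortest-path computation finds it exactly in polynomial time. The last assertion follows from (i). $\square$

### A.6. Proof of Lemma 7

Write $S(z,z')$ for the planar region strictly between two graphs. Call $z'$ a *contraction* of $z$ if it is nondecreasing and lies pointwise between $x$ and $z$. Set

$$\omega_k(v,y)=|\varphi'(y-x_k(v))-\varphi'(y-x(v))|.$$

For a contraction $z'$, the number $s=d_1(z)-d_1(z')$ is nonnegative. Integration in $y$ gives

$$|d_k(z')-d_k(z)+s|\le\iint_{S(z,z')}\omega_k,\qquad S(z,z')\subseteq R:=S(x,z). \tag{A.9}$$

**Step 1: Choosing the sources.** Let $\omega_{\mathcal T}=\max_{k\in\mathcal T}\omega_k$ and $G=\max_{k\in\mathcal T}|x_k-x|$, both zero for the empty set. Start with $\mathcal T=\emptyset$, and add a source $k$ as long as one satisfies $\iint_R(\omega_k-\omega_{\mathcal T})_+>\varepsilon$. At every stage, Hölder's inequality gives

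$$\varepsilon|\mathcal T|\le\iint_R\omega_{\mathcal T}\le2p\int|z-x|\,(|z-x|+G)^{p-1}\le2p\big(1+20|\mathcal T|^{1/p}\big)^{p-1}.$$

The process therefore stops with $|\mathcal T|\le C_1\varepsilon^{-p}$.

Where $|y-x|<W=G/\varepsilon$, we have $\omega_{\mathcal T}\le CW^{p-1}$. Almost everywhere else, the mean value theorem gives $\omega_{\mathcal T}\le C\varepsilon|y-x|^{p-1}$. Moreover, $\iint_R|y-x|^{p-1}\le1$. Hence (A.9) yields, for every contraction $z'$,

$$\|d(z')-d(z)+s\mathbf 1\|_\infty\le C\big(\varepsilon+\mathfrak m(S(z,z'))\big). \tag{A.10}$$

We use one construction twice. If $\underline z\le z\le\overline z$ are nondecreasing, with infinite bounds allowed, then $\operatorname{med}(\underline z,x,\overline z)$ is a contraction of $z$. The region between it and $z$ lies in $S(\underline z,\overline z)$.

**Step 2: Passing to a grid path.** On each cell $I$, let $\underline z$ be the largest level not above $\inf_Iz$, and let $\overline z$ be the smallest level not below $\sup_Iz$. The resulting contraction $z'$ is a grid path.

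The intervals $(\inf_Iz,\sup_Iz)$ are disjoint, and each gap between consecutive levels meets $Y$ in length at most $\zeta$. By (4.1),

$$\mathfrak m(S(z,z'))\le W_0^{p-1}\sum_I|I|\Big(2\zeta+\big|Y\cap(\inf_Iz,\sup_Iz)\big|\Big)\le W_0^{p-1}\zeta(2+|Y|)\le\varepsilon.$$

**Step 3: Choosing the skeleton.** For $j=1,\dots,K$, select the first column, if any, at whose right endpoint $v$ we have $\int_0^v|z'-x|^p\ge j/K$. The full integral is at most $1$, so every piece carries at most $1/K$ of it.

For a selected column $I$, round $\inf_Iz'$ down to a coarse level $\underline y_I$, and round $\sup_Iz'$ up to a coarse level $\overline y_I$. This defines a skeleton. Now define new bounds.

- Let $\underline z(v)=\min\{z'(v),\underline y_I\}$, where $I$ is the first selected column containing $v$ or lying to its right.
- Let $\overline z(v)=\max\{z'(v),\overline y_I\}$, where $I$ is the last selected column containing $v$ or lying to its left.

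If the required column does not exist, use $z'(v)$. Both bounds are nondecreasing. The grid path $z''=\operatorname{med}(\underline z,x,\overline z)$ takes the prescribed values and is a contraction of $z'$, hence of $z$. This proves (i).

If $\underline z(v)<z'(v)$, then $\underline z(v)=\underline y_I<z'(v)\le\inf_Iz'$. So the segment between $\underline z(v)$ and $z'(v)$ lies in the row just above $\underline y_I$. Likewise, the segment between $z'(v)$ and $\overline z(v)$ lies in the row just below some $\overline y_I$.

Thus $S(z',z'')$ is covered by $2K$ rows and has mass $O(\varepsilon)$. Together with Step 2, this gives $\mathfrak m(S(z,z''))=O(\varepsilon)$. Now (A.10) proves (ii). $\square$

### A.7. Proof of Proposition 8

**Rounding.** Fix a skeleton and unit flows. Decompose each flow into polynomially many paths, and sample one path per piece independently. The completed path $\tilde z$ satisfies $\mathbb E\,d(\tilde z)=\bar d$, and $\int_P|\tilde z-x|^p\le3/K$ on every piece.

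Fix a source $k$ and put $a_P=1/K+\int_P|x_k-x|^p$. There are at most $K+1$ pieces, so $\sum_Pa_P=O(1)$. By Hölder's inequality,

$$\Big|\int_P\varphi(\tilde z-x_k)-\int_P\varphi(x-x_k)\Big|\le CK^{-1/p}a_P^{1-1/p}\le CK^{-1/q}a_P^{1-1/q}.$$

The second inequality uses $Ka_P\ge1$ and $q\ge p$.

Let $\ell=\ln(2N)$. The pieces with $a_P\ge1/\ell$ satisfy $\sum a_P^{1-1/q}=O(\ell^{1/q})$. Their total deviation from the mean is therefore always $O((\ell/K)^{1/q})$.

The other pieces satisfy $\sum a_P^{2-2/q}=O(\ell^{2/q-1})$, because $q\ge2$. By Hoeffding's inequality, their total deviation exceeds $C(\ell/K)^{1/q}$ with probability at most $2e^{-2\ell}$. A union bound over the sources gives

$$\|d(\tilde z)-\bar d\|_\infty=O(\varepsilon)$$

with probability at least $1/2$.

This failure probability is bounded through a sum of $2N$ exponential moments, each a product over pieces. The sum can be evaluated in polynomial time after any partial choice of paths. The method of conditional expectations with this estimator (Raghavan, 1988) finds such a $\tilde z$ deterministically.

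**Accuracy.** Given $z$, take the set $\mathcal T$, the skeleton and the path $z''$ of Lemma 7. The restriction of $z''$ to each piece belongs to $\mathcal C_P$. The linear program therefore has value at most

$$\Psi(d(z''))\le\Psi(d(z)-s\mathbf 1)+O(\varepsilon)\le\Psi(d(z))+O(\varepsilon).$$

Rounding adds $O(\varepsilon)$. The rounded path agrees with $z''$ on the selected columns, so $\|\tilde z-x\|_p^p\le1+3(K+1)/K\le7$. It is therefore kept.

**Running time.** There are $N^{O(\varepsilon^{-p})}$ sets $\mathcal T$. A skeleton is specified by three monotone sequences of a common length at most $K$. The number of skeletons for each $\mathcal T$ is thus at most

$$(K+1)\binom{U+K}{K}^3=\exp\big(O(K\log(1/\varepsilon))\big)=N^{O(\varepsilon^{-q}\log(1/\varepsilon))}.$$

Each is processed in time polynomial in $L$ and $1/\varepsilon$. $\square$

### A.8. Proof of Theorem 6

For Problem 2, scale so that $D=1$. If a comparison center $z^*$ exists, then $\|z^*-x\|_p\le1$ and $\|x_k-x\|_p\le2$ for all $k$. Apply Proposition 8 with $\Psi=J/\Lambda$ and accuracy a small multiple of $\varepsilon$. Then optimize $\rho$ and $t$ by linear programming. If no comparison center exists, any feasible output is correct.

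For Problem 1, we may assume $N^-\ge1$. If all inclusive sources coincide, the ball of radius zero around them suffices. Otherwise (1.1) gives

$$0<\tfrac12\max_i\mathcal W_p(\mathbb P_i^+,\mathbb P_1)\le r\le\varepsilon^{-1}\min_j\mathcal W_p(\mathbb P_j^-,\mathbb P_1).$$

By trying polynomially many powers of two, we may scale so that $1/2<r\le1$. All inclusive sources are then within distance $2$ of $x$.

Discard the exclusive sources farther than $19$ from $x$. If none remains, the ball of radius $2$ around $x$ separates. Otherwise use $\Psi=\frac12(\max_id_i^+-\min_jd_j^-)$ on the remaining sources. The promised center has $\Psi\le-2^{-p-1}\varepsilon$. Proposition 8, with accuracy a small multiple of $\varepsilon$, returns a center with $\Psi\le-2^{-p-2}\varepsilon$.

This center is within $10$ of every inclusive source and at least $11$ from every discarded source. A rational radius slightly above its largest inclusive distance therefore separates all the sources. These gaps can be verified numerically, which identifies a successful scale. $\square$
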